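\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{mydef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\s}{\mathbf{s}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\epsilon}
\renewcommand{\Pr}{\mathrm{Pr}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of the Limitations of Private Prediction Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the theorem of Cummings, Pennock, and Wortman Vaughan that a noisy cost-function market maker with bounded loss cannot be $(\eps(t),\delta)$-differentially private with $e^{\eps(t)}=O(t)$, and prove it in two short steps. A trader who uses at most half of the permitted trade size could always have traded more or less, so privacy keeps the published market state from concentrating. Each time the state strays, she collects a fixed expected profit. The argument gives the stronger conclusion $\sum_t e^{-\eps(t)}<\infty$. Like the original proof, it applies privacy to traders who react to prices. We show separately that privacy on fixed trade sequences is enough when $\delta=0$, while for each $\delta>0$ the theorem would be false under that reading.
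\end{abstract}

\section{Introduction}

A prediction market turns the trades of its participants into a public forecast. When trades go through an automated market maker that prices them with a cost function \citep{H03,ACV13}, the operator's loss is bounded however long the market runs. The prices, however, expose the trades. A natural remedy is to add enough noise to the market state to achieve \emph{differential privacy} \citep{DMNS06}.

\citet[Theorem~4]{CPV16} showed that this remedy is incompatible with bounded loss unless the privacy guarantee deteriorates quickly. Their proof follows a trader who pushes the noisy state as close as she can to a target. Two lemmas bound her profit in terms of Bregman divergences. She is then compared with a trader who aims once at a second target. This comparison works only when the state is already near the first target, so the proof conditions on that event, and then uses bounded loss again to show that the event is likely in all but finitely many rounds.

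We keep their overall plan, in which a single trader bets toward a fixed state and her profits add up to a divergent series, but we change the trader. Ours trades half of the permitted amount when the state is far from the target, and otherwise does nothing. Because her trades have a fixed size, her profit can be read off from convexity. Because she leaves half of the permitted amount unused, any of her trades can be shifted in either direction, \emph{wherever the state is}. Privacy then bounds from below the unconditional probability that she trades in the next round. The second target, the conditioning, the argument that removes the conditioning, and the Bregman divergences all disappear.

One point of interpretation needs care. \citeauthor{CPV16} write the definition of privacy for fixed input streams, but their proof applies it to strategies that react to the published states. We read the theorem as their proof does. Section~\ref{sec:fixed} deals with the other reading: our proof still applies when $\delta=0$, and there is a counterexample for every $\delta>0$. Neither that section nor the appendix is needed for the main proof.

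We know of no earlier proof of the theorem besides the original. The noisy markets it concerns go back to \citet{WFA15}. The closest later work is that of \citet{FW18}, who quote the theorem and escape it by charging transaction fees and letting the market grow. \citet{N26} computes the cost of privacy noise in other models of market making. Privacy against adaptively chosen streams was formalized by \citet{JRSS23}. \citet{DMRST22} showed that it agrees with privacy on fixed streams when $\delta=0$ but not in general, and \citet{BGW26} separate the accuracy achievable in the two models.

\section{Tools from Differential Privacy}

We consider algorithms that publish an initial value $q'_1$ and then, in each round $t=1,2,\ldots$, receive an input $x_t$ and publish a value $q'_{t+1}$. The inputs come from a \emph{strategy} $\s=(s_1,s_2,\ldots)$, whose possibly randomized rule $s_t$ chooses $x_t$ from $(x_1,\ldots,x_{t-1},q'_1,\ldots,q'_t)$. Throughout, $\eps(t)\geq0$.

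Our proof needs only the most recent input to be protected, so we require no more than that. A weaker requirement makes the impossibility result stronger.

\begin{mydef}[Differential privacy]\label{def:dp}
An algorithm is \emph{$(\eps(t),\delta)$-differentially private} if for every $t$, all deterministic strategies $\s,\tilde\s$ with the same rules before round $t$, and every measurable $\cS\subseteq\R^{t+1}$,
\[
\Pr_{\s}\big[(q'_1,\ldots,q'_{t+1})\in\cS\big]\leq e^{\eps(t)}\,\Pr_{\tilde\s}\big[(q'_1,\ldots,q'_{t+1})\in\cS\big]+\delta .
\]
\end{mydef}

The proof of \citet{CPV16} applies this inequality to just such a pair of strategies, called $\s^*$ and $\s^t$ there, and does so after conditioning on an event involving $q'_t$. We use only the unconditional form above.

\section{Limits of Privacy with Noisy Market Makers}

\subsection{Noisy cost-function market makers}

We recall the model of \citet{CPV16}. A share of a security pays $\omega\in\{0,1\}$ once the outcome $\omega$ is known. Trades are priced by a \emph{standard cost function} $C:\R\to\R$. The only properties of such functions that our proof uses are that $C$ is convex and that its slopes, which are prices, lie in $[0,1]$.

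In round $t$ a trader buys $x_t\in[-k,k]$ shares, a negative value being a sale. The true state is $q_t=x_1+\cdots+x_{t-1}$. The market maker publishes the noisy state $q'_t=q_t+\eta_t$ and charges $C(q'_t+x_t)-C(q'_t)$. Its loss after $T$ rounds is
\[
L_T=\sum_{t=1}^T\big(\omega x_t-C(q'_t+x_t)+C(q'_t)\big).
\]

\begin{mydef}[Bounded loss]
The market maker has \emph{bounded loss} if there is a finite $B$ with $\E[L_T]\leq B$ for every strategy, every $T$, and both values of $\omega$.
\end{mydef}

The noise is \emph{trade-independent} if $\eta_{t+1}$ is drawn without looking at $x_t$. In other words, $\eta_{t+1}$ is a function of $x_1,\ldots,x_{t-1}$ and the market maker's private coins. It may depend on earlier trades and earlier noise in any way.

\subsection{The impossibility theorem}

The last sentence of the following statement is Theorem~4 of \citet{CPV16}.

\begin{theorem}\label{thm:main}
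Suppose a noisy cost-function market maker has a standard cost function $C$ that is not affine, trade-independent noise, and a trade size limit $k>0$. If it has bounded loss and is $(\eps(t),\delta)$-differentially private for some $\delta\in[0,1)$, then
\[
\sum_{t=1}^\infty e^{-\eps(t)}<\infty .
\]
In particular, $e^{\eps(t)}$ is not $O(t)$.
\end{theorem}

The idea is that bounded loss forces the noisy state to stay in a short interval almost all the time, while privacy forces it to leave. Let $h=k/2$, and fix $q^*$ such that $C$ is not affine on $[q^*-h,q^*+h]$.

\begin{mydef}[Threshold strategy]
In round $t$, the \emph{threshold strategy} buys $h$ shares if $q'_t\leq q^*-h$, sells $h$ shares if $q'_t\geq q^*+h$, and otherwise sets $x_t=0$.
\end{mydef}

\begin{lemma}\label{lem:loss}
If the market maker has bounded loss, then $\sum_t\Pr(|q'_t-q^*|\geq h)<\infty$ under the threshold strategy.
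\end{lemma}

\begin{proof}
Let $a=C(q^*)-C(q^*-h)$ and $b=C(q^*+h)-C(q^*)$. By convexity and the choice of $q^*$, we have $a<b$, every purchase costs at most $a$, and every sale brings in at least $b$. Draw $\omega$ independently with mean $(a+b)/(2h)\in[0,1]$. Then $h$ shares are worth $(a+b)/2$ in expectation, so every purchase or sale earns the trader at least $(b-a)/2$ in expectation. Hence for all $T$,
\[
B\geq\E[L_T]\geq\frac{b-a}{2}\sum_{t=1}^T\Pr(|q'_t-q^*|\geq h).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $t$, run the threshold strategy, and let $Y=q'_{t+1}-q^*$. Let $\s^-$ and $\s^+$ be the same strategy with the trade of round $t$ changed to $x_t-h$ and $x_t+h$, respectively. Both are legal because $|x_t|\leq h=k/2$. By trade independence the change does not affect $\eta_{t+1}$, so it turns $Y$ into $Y-h$ or $Y+h$. Privacy for $\s^-$ and $\s^+$, applied to the event $q'_{t+1}<q^*$, therefore says that
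\begin{equation}\label{eqn:shift}
\Pr(Y<h)\leq e^{\eps(t)}\,\Pr(Y<-h)+\delta .
\end{equation}
Adding $\Pr(Y\geq h)-\delta$ to both sides and using $e^{\eps(t)}\geq1$ gives $1-\delta\leq e^{\eps(t)}\Pr(|Y|\geq h)$, that is,
\[
(1-\delta)\,e^{-\eps(t)}\leq\Pr(|q'_{t+1}-q^*|\geq h).
\]
The right-hand side is summable by Lemma~\ref{lem:loss}. The last claim follows because $\sum_t1/t$ diverges.
\end{proof}

\subsection{Privacy on fixed streams}\label{sec:fixed}

Call an algorithm $(\eps(t),\delta)$-private \emph{on fixed streams} if the inequality of Definition~\ref{def:dp} holds, for all $t$ and $\cS$, whenever $\s$ and $\tilde\s$ are input sequences that are fixed in advance and differ in any one round. This is how Definition~3 of \citet{CPV16} is worded. The next theorem, proved in the appendix, shows that under this reading their statement is true for $\delta=0$ and for no other $\delta$.

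\begin{theorem}\label{thm:fixed}
\leavevmode
\begin{itemize}
\item[(a)] Theorem~\ref{thm:main} holds for privacy on fixed streams if $\delta=0$. It holds for all $\delta\in[0,1)$ if the noise does not depend on any of the trades.
\item[(b)] For every $\delta>0$, there is a market maker with a standard, non-affine cost function, trade-independent noise, and bounded loss that is $(0,\delta)$-private on fixed streams.
\end{itemize}
\end{theorem}

The second case of part (a) covers noise generated by the private counters of \citet{DNPR10} and \citet{CSS11}.

\section{Discussion}

We derived the conflict between privacy and bounded loss from one use of convexity and one use of privacy per round. The proof needs neither differentiability nor strict convexity. It also rules out rates such as $e^{\eps(t)}=O(t\log t)$, and for constant $\eps$ it shows that the worst-case expected loss grows linearly in $T$.

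\citet{CPV16} suggested that trade independence is probably unnecessary. For $\delta>0$ it cannot be dropped. Take a cost function whose noiseless market has bounded loss, so that $F(q)=C(q)-\omega q$ is bounded below. Start at $q'_1=0$, and in each round set $q'_{t+1}=q'_t+x_t$ with probability $\delta$ and $q'_{t+1}=q'_t$ otherwise. This is the familiar subsampling mechanism, and it is $(0,\delta)$-private because a trade leaves no trace with probability $1-\delta$. The expected loss in round $t$ is $\E[F(q'_t)-F(q'_t+x_t)]=\E[F(q'_t)-F(q'_{t+1})]/\delta$, so the total is at most $(F(0)-\inf F)/\delta$.

We leave open whether trade independence is needed when $\delta=0$. We also do not know whether an example like that of Theorem~\ref{thm:fixed}(b), with $e^{\eps(t)}=O(t)$, exists for a strictly convex cost function.

\begin{thebibliography}{13}

\bibitem[Abernethy et~al.(2013)]{ACV13}
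Jacob Abernethy, Yiling Chen, and Jennifer Wortman Vaughan.
\newblock Efficient market making via convex optimization, and a connection to online learning.
\newblock \emph{ACM Transactions on Economics and Computation}, 1(2), 2013.

\bibitem[Bun et~al.(2026)]{BGW26}
Mark Bun, Marco Gaboardi, and Connor Wagaman.
\newblock Separating oblivious and adaptive differential privacy under continual observation.
\newblock arXiv:2603.11029, 2026.

\bibitem[Chan et~al.(2011)]{CSS11}
T.-H.~Hubert Chan, Elaine Shi, and Dawn Song.
\newblock Private and continual release of statistics.
\newblock \emph{ACM Transactions on Information and System Security}, 14(3):26, 2011.

\bibitem[Cummings et~al.(2016)]{CPV16}
Rachel Cummings, David~M. Pennock, and Jennifer Wortman Vaughan.
\newblock The possibilities and limitations of private prediction markets.
\newblock In \emph{ACM Conference on Economics and Computation}, pages 143--160, 2016. Numbering follows arXiv:1602.07362.

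\bibitem[Denisov et~al.(2022)]{DMRST22}
Sergey Denisov, H.~Brendan McMahan, Keith Rush, Adam Smith, and Abhradeep Thakurta.
\newblock Improved differential privacy for SGD via optimal private linear operators on adaptive streams.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2022. arXiv:2202.08312.

\bibitem[Dwork and Roth(2014)]{DR14}
Cynthia Dwork and Aaron Roth.
\newblock The algorithmic foundations of differential privacy.
\newblock \emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4):211--407, 2014.

\bibitem[Dwork et~al.(2006)]{DMNS06}
Cynthia Dwork, Frank McSherry, Kobbi Nissim, and Adam Smith.
\newblock Calibrating noise to sensitivity in private data analysis.
\newblock In \emph{Theory of Cryptography Conference}, 2006.

\bibitem[Dwork et~al.(2010)]{DNPR10}
Cynthia Dwork, Moni Naor, Toniann Pitassi, and Guy~N. Rothblum.
\newblock Differential privacy under continual observation.
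\newblock In \emph{ACM Symposium on Theory of Computing}, 2010.

\bibitem[Frongillo and Waggoner(2018)]{FW18}
Rafael Frongillo and Bo Waggoner.
\newblock Bounded-loss private prediction markets.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2018. arXiv:1703.00899.

\bibitem[Hanson(2003)]{H03}
Robin Hanson.
\newblock Combinatorial information market design.
\newblock \emph{Information Systems Frontiers}, 5(1), 2003.

\bibitem[Jain et~al.(2023)]{JRSS23}
Palak Jain, Sofya Raskhodnikova, Satchit Sivakumar, and Adam Smith.
\newblock The price of differential privacy under continual observation.
\newblock In \emph{International Conference on Machine Learning}, 2023. arXiv:2112.00828.

\bibitem[Nakamura(2026)]{N26}
Yuki Nakamura.
\newblock The privacy subsidy in market microstructure.
\newblock arXiv:2609.10543, 2026.

\bibitem[Waggoner et~al.(2015)]{WFA15}
Bo Waggoner, Rafael Frongillo, and Jacob Abernethy.
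\newblock A market framework for eliciting private data.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2015.

\end{thebibliography}

\appendix
\section{Omitted Proofs from Section~\ref{sec:fixed}}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(a)]
Privacy was used only to obtain \eqref{eqn:shift}, so it suffices to recover that inequality.

For $\delta=0$ this is a special case of \citet[Proposition~2.1]{DMRST22}, and we give the argument. For $y\in\{-h,0,h\}^t$, let $\cS_y$ be the set of sequences $(q'_1,\ldots,q'_{t+1})$ with $q'_{t+1}<q^*$ on which the threshold strategy prescribes the trades $y_1,\ldots,y_t$. Fix the market maker's coins. By induction on the round, the output against $\s^\pm$ lies in $\cS_y$ exactly when the output on the fixed stream $(y_1,\ldots,y_{t-1},y_t\pm h)$ does. Apply privacy to these two streams and $\cS_y$, and sum over $y$.

Now suppose the noise does not depend on the trades. Under the threshold strategy, $Y=g(\eta_1,\ldots,\eta_t)+\eta_{t+1}$ for some function $g$. The fixed streams $(0,\ldots,0,\pm h)$ of length $t$ produce the outputs $(\eta_1,\ldots,\eta_t,\eta_{t+1}\pm h)$. Apply privacy to these streams and the set $\{u: g(u_1,\ldots,u_t)+u_{t+1}<0\}$.
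\end{proof}

The example for part (b) adds noise only where $C$ is affine, where mean-zero noise costs nothing. An adaptive trader can steer the state to the curved part of $C$, but a fixed stream is unlikely to be there in any given round. The use of random thresholds to time the noise is borrowed from the sparse vector technique \citep{DNPR10,DR14}.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(b)]
Let $k=1$ and take the quadratic cost function $C(q)=\max_{p\in[0,1]}\{pq-(p-1/2)^2\}$. It has slope $0$ on $(-\infty,-1]$ and slope $1$ on $[1,\infty)$. Fix $n\geq\max\{7,12/\delta\}$ and a number $M$ to be chosen below. The market maker uses the following independent variables, for $t,j\geq1$:
\begin{itemize}
\item a hidden initial state $z_1$, uniform on $[3,3+M]$;
\item masks $U_t$, uniform on $[0,n]$, and jumps $V_j$, uniform on $[-n,n]$;
\item thresholds $R_j^+$ and $R_j^-$, each equal to $3n$ plus an exponential variable of mean $n$.
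\end{itemize}

Rounds are grouped into consecutive epochs. If epoch $j$ starts in round $r$, it ends with the first round $t$ for which $x_r+\cdots+x_t\notin(-R_j^-,R_j^+)$. The hidden state follows $z_{t+1}=z_t+x_t$, except that $V_j$ is also added in the first round of epoch $j$ in which $|z_t+x_t|\geq n+3$. Every completed epoch $r,\ldots,t$ has such a round. Otherwise $z_{r+1}$ and $z_{t+1}$ would both lie in $(-n-3,n+3)$ while differing by at least $3n-1\geq2n+6$. So if epoch $j$ starts in round $r$, then
\begin{equation}\label{eqn:start}
z_r=q_r+z_1+V_1+\cdots+V_{j-1}.
\end{equation}
The market maker publishes $q'_1=3$ and
\[
q'_{t+1}=x_t+\begin{cases}z_t&\text{if }|z_t|\leq3,\\ \sgn(z_t)(3+U_t)&\text{otherwise.}\end{cases}
\]
Then $\eta_{t+1}=q'_{t+1}-x_t-q_t$ is determined before $x_t$ is seen, so the noise is trade-independent.

\emph{Bounded loss.} In every round, $q'_t$ and $z_t$ are equal, or both at least $2$, or both at most $-2$. A trade therefore costs the same at either state. The loss in round $t$ is thus $F(z_t)-F(z_t+x_t)$, where $F(q)=C(q)-\omega q$ is bounded below. A jump is independent of the past, has mean zero, and stays within a half-line on which $F$ is affine. Hence $\E[F(z_{t+1})]=\E[F(z_t+x_t)]$ under any strategy, and summing gives $\E[L_T]\leq\E[F(z_1)]-\inf F$.

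\emph{Privacy.} Let $x$ and $\tilde x$ be fixed streams that differ only in round $\tau$, with $\tilde x_\tau=x_\tau+\Delta$ and $|\Delta|\leq2$. It suffices to couple the two runs so that all their outputs agree except with probability $12/n$.

Give the runs the same $z_1$, and the same thresholds and jumps for the epochs completed before round $\tau$. In both runs, round $\tau$ then lies in the same epoch $j$, which starts in the same round $r$ at the same state $z_r$. Condition on this information. By memorylessness, $R_j^+$ and $R_j^-$ are still independent shifted exponential variables of scale $n$, and $V_j$ and $U_\tau$ keep their distributions. We can therefore arrange that
\[
\tilde R_j^+=R_j^++\Delta,\qquad \tilde R_j^-=R_j^--\Delta,\qquad \tilde V_j=V_j-\Delta,\qquad \tilde U_\tau=U_\tau-\sgn(z_r)\Delta,
\]
except with probability $2/n+2/n+1/n+2/n=7/n$, which bounds the sum of the four total variation distances. All remaining variables are shared.

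We exclude two more events. Let $\ell_i=3n+n\ln(ni^2)$. The first event is that some threshold $R_i^\pm$ exceeds $\ell_i$, which has probability at most $\sum_i2/(ni^2)<4/n$. The second is that $|z_r|\leq\ell_j+2n$. Since $\ell_i=o(\sqrt i)$, the central limit theorem gives a $J$, depending only on $n$, such that for $i>J$ the sum $V_1+\cdots+V_{i-1}$ falls in any given interval of length $2\ell_i+4n$ with probability at most $1/n$. For $i\leq J$ the same is true of $z_1$, once we set $M=n(2\ell_J+4n)$. On a fixed stream, $j$ and $r$ depend only on the thresholds. By \eqref{eqn:start}, the second event thus has probability at most $1/n$.

Outside these exceptions, both runs make the jump of epoch $j$ in round $r$. For $r\leq t\leq\tau$, both hidden states are within $\ell_j+n$ of $z_r$, so they have the sign of $z_r$ and absolute value greater than $3$. The outputs therefore agree through $q'_\tau$, and the choice of $\tilde U_\tau$ makes $q'_{\tau+1}$ agree as well. The choice of $\tilde V_j$ gives $\tilde z_{\tau+1}=z_{\tau+1}$, and the choice of $\tilde R_j^\pm$ makes epoch $j$ end in the same round in both runs, if it ends. From then on the runs coincide.
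\end{proof}

\end{document}
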